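# Five Letters Are Easy, Six Are Hard: On the Depth of $p$-hop Induction

Claude

*Autonomous unpublished manuscript*

## Abstract

The $p$-hop induction problem is a standard example of a task that needs depth. The best known transformer for it uses $\lfloor\log_2p\rfloor+2$ layers or loops, and this is regarded as optimal. However, the lower bound needs an alphabet that grows with the input, whereas experiments use four letters. We ask how the depth depends on the alphabet size $q$, and find a sharp threshold. For $q\le5$, one layer of constant embedding dimension, looped $q+1$ times, solves the problem exactly for every $p$. For $q\ge6$, the problem is $\mathsf{NC}^1$-complete. Polynomial-size models then need as many loops, up to constant factors, as for composing $p$ elements of $A_5$. The reason is that $p$-hop induction is a sliding puzzle with $q-1$ tiles. We also determine what shallow models achieve on random strings when $q\ge6$. One loop beats chance by $p^{-1/4-o(1)}$, while beating chance by $p^{-1/4+\delta}$ takes as many loops, up to a constant factor, as solving every input exactly.

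## 1 Introduction

An induction head finds the previous occurrence of the current letter and moves to the letter after it. The $p$-hop problem of Sanford et al. (2024) repeats this step $p$ times, and has become a common test of multi-step reasoning. Saunshi et al. (2025) use it to argue that reasoning needs depth more than parameters. They solve it with one layer looped $\lfloor\log_2p\rfloor+2$ times, and note that this matches the conditional $\Omega(\log p)$ lower bound of Sanford et al. As a separate problem, they study composition in a finite group.

That lower bound uses letters to name the vertices of a large graph. Yet both papers run their $p$-hop experiments with **four** letters. In one experiment, six loops reach 99.5% accuracy at $p=32$, where the construction needs seven (Saunshi et al., 2025, Table 1). How many letters does $p$-hop induction need before it requires depth? Our answer starts from a link between the two problems that Saunshi et al. study.

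> *Claim 1: $p$-hop induction on $q$ letters is a sliding puzzle with $q-1$ tiles.*

The problem is therefore governed by the symmetric group $S_{q-1}$, which is solvable exactly when $q\le5$.

> *Claim 2: With at most five letters, the number of loops need not grow with $p$. With six or more, it must grow unless $\mathsf{TC}^0=\mathsf{NC}^1$.*

Models are evaluated on random strings, so worst-case hardness leaves open what accuracy a shallow model can reach.

> *Claim 3: With six or more letters, beating chance by noticeably more than $p^{-1/4}$ is as hard as solving the problem exactly.*

Our contributions are as follows.

- In Section 3.1 we solve $p$-hop for $q\le5$ with $q+1$ loops, or with $2q$ loops if the MLP must also have constant width. Five loops thus suffice for the four-letter benchmark at every $p$.
- In Section 3.2 we prove $\mathsf{NC}^1$-completeness for $q\ge6$, and characterize the number of loops up to a constant factor. For every fixed alphabet, polynomial-size models need only $O(1+\log p/\log\log n)$ loops on inputs of length $n$.
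- In Section 3.3 we show that the exponent $1/4$ in Claim 3 is sharp.

## 2 $p$-hop induction as a sliding puzzle

### 2.1 Preliminaries and notations

Fix an alphabet $\Sigma$ of size $q\ge2$. Implicit constants may depend on $q$. Permutations compose from right to left, and $(a\ a)$ is the identity $\mathrm{id}$.

**Definition 2.1** ($p$-hop; Sanford et al., 2024). For $v\in\Sigma^n$ with $n\ge2$, let
$$\mathsf{find}(i)=\max\big(\{0\}\cup\{j:\ 2\le j\le i,\ v_{j-1}=v_i\}\big),$$
and let $\mathsf{find}_p$ be its $p$-th iterate. Then $\mathsf{hop}_p(v)=v_{\mathsf{find}_p(n)}$ if $\mathsf{find}_p(n)\neq0$, and $\mathsf{hop}_p(v)=\perp$ otherwise.

Let $\mathcal D_n$ be the uniform distribution on strings in which adjacent letters differ. The *advantage* of a model is its accuracy on $\mathcal D_n$ minus $1/q$.

We use the $(1\otimes T)$ looped transformer of Saunshi et al. (2025). It has token and position embeddings, a dummy token $\#$ at position $0$, one layer applied $T$ times, and a linear readout at the last position. The layer consists of causal softmax attention and a ReLU MLP with one hidden layer, both with residual connections.

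As in their $p$-hop result, the precision is $O(\log n)$ bits, and weights may depend on $n$ and $p$. Arithmetic is fixed-point, and softmax subtracts the largest score before exponentiating. A model has *polynomial size* if all its dimensions and its number of heads are $n^{O(1)}$.

All circuit classes are non-uniform. We use two known facts.

**Fact 2.2.** (i) A polynomial-size transformer with $T$ loops or layers is computed by a polynomial-size threshold circuit of depth $O(T)$ (Merrill and Sabharwal, 2023; Li et al., 2024). (ii) A polynomial-size threshold circuit of depth $D$ is computed by a polynomial-size one-layer transformer with $D+O(1)$ loops.

Appendix A.1 includes the short proof of (ii).

**Fact 2.3** (Barrington, 1989). Fix a 5-cycle $\omega\in A_5$. Every fan-in-two Boolean circuit of depth $d$ has a word of length $2^{O(d)}$ over $A_5$, each entry depending on at most one input bit, whose product is $\omega$ if the circuit accepts and $\mathrm{id}$ otherwise.

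### 2.2 The puzzle

If $v_{n-1}=v_n$, then $\mathsf{find}(n)=n$ and the answer is $v_n$. Suppose that $v_{n-1}\ne v_n$.

Take a board with one square for each letter. Leave the square $v_{n-1}$ blank, put a tile on every other square, and mark the tile on $v_n$. Now read the string backwards, and move the blank along the walk
$$b_t=v_{n-1-t},\qquad 0\le t\le n-2.$$
At step $t\ge1$, the tile on $b_t$ slides to $b_{t-1}$. If $b_t=b_{t-1}$, nothing moves.

**Lemma 2.4.** $\mathsf{hop}_p(v)$ is the square of the marked tile after its $p$-th slide. It is $\perp$ if that tile slides fewer than $p$ times.

*Proof.* Let $\tau_r$ be the step of the $r$-th slide, with $\tau_0=0$. We show by induction that $i=n-\tau_r$ equals $\mathsf{find}_r(n)$, and that the tile is on $v_i$ at time $\tau_r$.

At that time the blank is on $v_{i-1}$. So $v_{i-1}\ne v_i$, and $\mathsf{find}(i)<i$. The tile next moves at the first $t>\tau_r$ with $b_t=v_i$. Then $j=n-t$ is the largest $j<i$ with $v_{j-1}=v_i$, and the tile slides to $b_{t-1}=v_j$. If there is no such $t$, then $\mathsf{find}(i)=0$. ∎

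For example, on `cbdabca` the blank visits `c,b,a,d,b,c`. The tile on `a` slides to `b` and then to `d`, which are the 1-hop and 2-hop answers.

## 3 Theoretical analysis for a fixed alphabet

### 3.1 Five letters need only constantly many loops

**Theorem 3.1.** Let $2\le q\le5$ and $1\le p\le n$. The $p$-hop problem is solved on all of $\Sigma^n$ by a one-layer looped transformer with $O(1)$ embedding dimension, $O(1)$ heads, and either

1. $q+1$ loops and MLP width $O(n)$, or
2. $2q$ loops and MLP width $O(1)$.

Part 2 has the same order of width and precision as the construction of Saunshi et al. (2025), and removes its dependence on $p$. The proof is in Appendix A.2 and has three steps.

- (Color) Label each position by the tile that slides there. A hop leads to the previous position of the same color.
- (Count) Colors are determined by prefix products in $S_{q-1}$. This group has derived length $q-2$, so $q-2$ rounds of counting compute them.
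- (Jump) Rank each position within its color. One attention head then makes all $p$ hops at once, by subtracting $p$ from the rank.

### 3.2 Six letters can simulate group composition

**Theorem 3.2.** For $q\ge6$, the $p$-hop problem with $n=4p+2$ is $\mathsf{NC}^1$-complete, under reductions in which each letter depends on at most one input bit. It remains hard on strings whose adjacent letters differ and whose answer is not $\perp$.

*Proof.* The tile's squares are determined by prefix products of transpositions. These products and the slide counts are computable in $\mathsf{NC}^1$.

For hardness, fix a letter $o$, and let $A_5$ act on five other letters. The blank's walk $o,a_1,a_2,o$ swaps the tiles on $a_1$ and $a_2$. Every element of $A_5$ is a product of exactly four transpositions, so it is realized by a walk of 12 steps from $o$ to $o$.

Take a word $g_1,\dots,g_m$ from Fact 2.3, indexed so that its product is $g_m\cdots g_1$, and let $p>12m$. Choose $a$ with $a'=\omega(a)\ne a$, and choose $a''\notin\{o,a,a'\}$. Mark the tile on $a$, and let the blank do the following:

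1. Realize $g_1,\dots,g_m$ in order.
2. Visit $a,o,a,o,\dots$ for $2p$ steps.
3. Visit $a'',a',a'',a',\dots$ for the remaining steps, of which there are at least $p+1$.

The tile slides fewer than $p$ times in part 1. If the product is $\mathrm{id}$, it then slides at every step of part 2, and the answer lies in $\{o,a\}$. If the product is $\omega$, it rests on $a'$ during part 2 and slides at every step of part 3 but the first. The answer then lies in $\{a',a''\}$. ∎

Our main theorem strengthens this in two directions. The depth is the same as that of composing $p$ group elements, even when $n$ is much larger than $p$. Moreover, random strings are as hard as the worst case.

**Theorem 3.3.** Fix $q\ge6$ and $0<\delta<1/4$. Let $p=p(n)\to\infty$ with $n\ge2qp$, and let $T=T(n)\ge1$. The following statements, each understood for all large $n$, are equivalent.

- (a) Polynomial-size transformers with $O(T)$ loops solve $p$-hop on every input.
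- (b) Polynomial-size transformers with $O(T)$ loops have advantage at least $p^{-1/4+\delta}$.
- (c) Threshold circuits of size $n^{O(1)}$ and depth $O(T)$ compose $p$ elements of $A_5$.

Clearly (a) implies (b). Appendix A.3 proves (c)⇒(a), for every fixed $q$ and all $2\le p\le n$. It discards all but $p^{O(1)}$ steps of the puzzle in constant depth.

Appendix A.5 proves (b)⇒(c). The difficulty is that the answer depends on how often the tile has moved, and hiding a group product in a random walk makes this number unknown. We use that number as the signal.

- (Short list) A model with advantage $\varepsilon$ yields about $\varepsilon^{-2}$ candidates for the number of slides in the first part of the walk.
- (Guess) We hide the product in several short segments, and estimate the number of slides on the assumption that the product is $\mathrm{id}$.
- (Compare) If the assumption holds, the estimate is often near a candidate. Otherwise it is spread over about $\sqrt p$ values, and rarely comes near one if $\varepsilon^{-2}\ll\sqrt p$.

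**Corollary 3.4.** For every fixed $q$ and all $2\le p\le n$, a polynomial-size one-layer transformer solves $p$-hop with $O(1+\log p/\log\log n)$ loops.

*Proof.* A product of $\lceil\log_2n\rceil$ elements of $A_5$ has a lookup table of size $n^{O(1)}$. A tree of such tables gives (c) with the stated depth, as in Chandra et al. (1984). ∎

### 3.3 Scaling behavior on random strings

**Theorem 3.5.** For $q\ge4$, large $p$ and $n\ge2qp$, a transformer with one loop, one head and $O(1)$ width has advantage $\Omega(p^{-1/4}/\sqrt{\log p})$.

The last hop usually lands in a known range of $O(\sqrt p)$ positions, and the model counts one letter in that range. The proof is in Appendix A.6.

By Fact 2.3, statement (c) with $T=1$ and $p=\lfloor n/(2q)\rfloor$ is equivalent to $\mathsf{TC}^0=\mathsf{NC}^1$. This gives the following.

**Corollary 3.6.** Assume $\mathsf{TC}^0\ne\mathsf{NC}^1$, and let $q\ge6$ and $p=\lfloor n/(2q)\rfloor$. One loop achieves advantage $p^{-1/4-o(1)}$. For every $\delta>0$, no polynomial-size family with a constant number of loops achieves advantage $p^{-1/4+\delta}$ for all large $n$.

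Thus six loops give perfect accuracy on five letters. On six letters, under the same assumption, no constant number of loops improves on the exponent achieved by one. The hardness proofs use only Fact 2.2(i), so they also apply without weight sharing.

## 4 Related work

The closest works are Sanford et al. (2024) and Saunshi et al. (2025), discussed above. Rajaraman et al. (2026) encode parity in five-letter instances, and deduce that one attention-only layer needs at least $p$ heads. Theorem 3.1 shows that on five letters, six layers with MLPs need only constantly many heads. Altabaa et al. (2026) show that the task is star-free when both $p$ and the alphabet are fixed, and that it lies outside C-RASP when $q\ge p+3$. Yao et al. (2025) note that a different multi-hop task, in which the input lists the relations to compose, contains the word problem of $A_5$. To our knowledge, neither the group behind induction hops nor the threshold in $q$ has been identified before.

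The groups of sliding puzzles were classified by Wilson (1974). The role of solvability in circuit depth is due to Barrington (1989) and Barrington and Thérien (1988). Liu et al. (2023) gave constant-depth transformers for solvable semiautomata, and our counting stages follow their approach, including the use of a dummy token to normalize counts. Swapping through a spare square also appears in the chess reduction of Merrill et al. (2024). The greedy cutting in Appendix A.3 is the arch factorization of Hébrard (1991).

Our average-case reduction uses the randomization of group products of Kilian (1988), and a short-list argument in the spirit of Goldreich and Levin (1989). For the word problem of $A_5$ itself, randomization rules out every inverse-polynomial advantage (Miles and Viola, 2013; see He et al., 2026, for transformers). Theorem 3.5 shows that $p$-hop behaves differently.

## 5 Conclusions, limitations and future work

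Whether $p$-hop induction needs depth is decided by the alphabet, and the usual four-letter benchmark lies on the easy side. Sanford et al. (2024) observed that trained models follow the logarithmic depth threshold on four letters. Our results show that expressivity does not force this behavior for large $p$. A benchmark meant to require depth should use at least six letters.

We make no claim about what training finds. Theorem 3.3 is unconditional, but the impossibility in Corollary 3.6 is conditional, and by that theorem its assumption is necessary. Corollary 3.4 uses polynomial width. It remains open whether constant-width models need $\Omega(\log p)$ loops on six letters.

## A Proofs

### A.1 Detailed notations and building blocks

A *register* is a group of coordinates of the embedding. Data from a finite set are stored one-hot, so any function of one such register is linear. The embedding of position $i$ contains
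$$1,\quad i,\quad i^2,\quad \mathbf 1[i=0],\quad \ln(n+1-i),\quad\text{and } i\bmod6\text{ (one-hot)}.$$

**Selection.** Suppose one attention score exceeds all others by at least $1/2$. After the scores are multiplied by a sufficiently large $O(\log n)$ factor, all other attention weights round to zero. The head then copies from the selected position. In particular, given an integer $0\le c\le i$, position $i$ can select position $c$ with the score $2cj-j^2$ for position $j$. It thereby *looks up* $c^2$ and $c\bmod6$.

**Counting.** Suppose each position $j$ holds a bit $\beta_j$, with $\beta_0=0$. Use the score $\ln(n+1-i)\mathbf 1[j=0]$ and the value $(n+1)\beta_j$. The exponentiated scores sum to $n+1$, so the head returns $\sum_{j\le i}\beta_j$.

**Tables.** For integers $x$, we have $\mathbf 1[x\ge0]=\mathrm{relu}(x+1)-\mathrm{relu}(x)$. So any function of $O(1)$ finite-valued registers takes $O(1)$ hidden units. For a finite-valued $z$ and integers $0\le c,k\le2n$,
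$$\mathbf 1[z=z^*,\ c\ge k]=\mathbf 1\big[c-k-(2n+1)\mathbf 1[z\ne z^*]\ge0\big].$$
Hence any function $f(z,c)$ takes $O(n)$ hidden units.

**Weight sharing.** A *stage* consists of some heads followed by some MLP units. It reads the embeddings and the registers of earlier stages, and writes its own register. We place all stages side by side in one layer. The heads write to separate scratch coordinates. The MLP adds the new register values, and subtracts the old values and the scratch using $x=\mathrm{relu}(x)-\mathrm{relu}(-x)$. By induction, the register of stage $t$ is correct after loop $t$ and stays correct.

**Precision.** With a constant number of loops, all weights and activations below are $n^{O(1)}$, even in registers that are not yet correct. With $s$ fractional bits, a counting head has error $n^{O(1)}2^{-s}$. Each stage amplifies the errors of earlier stages by at most $n^{O(1)}$. Every selection that affects the answer has a gap of at least $1$ in exact arithmetic. So a large enough $s=O(\log n)$ preserves these selections and the final argmax.

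*Proof of Fact 2.2(ii).* Use $n$ selection heads to copy the input to the last position. Give each gate a register, which the MLP recomputes from the gate's inputs in every loop. Gates at depth $t$ are correct from loop $t$ on. Selections are exact and all other arithmetic is on integers, so no error accumulates. ∎

### A.2 Proof of Theorem 3.1

Fix $o\in\Sigma$, and let $G\cong S_{q-1}$ be its stabilizer. Set $\gamma_0=\gamma_1=\mathrm{id}$, and
$$\gamma_i=(o\ v_{i-1})(v_{i-1}\ v_i)(o\ v_i)\in G\qquad(i\ge2).$$
Let $P_i=\gamma_0\gamma_1\cdots\gamma_i$. For $i\ge1$, telescoping gives
$$Q_i:=P_i\,(o\ v_i)=(o\ v_1)(v_1\ v_2)\cdots(v_{i-1}\ v_i).$$
Call $i\ge2$ *active* if $v_{i-1}\ne v_i$. Its *color* is $\chi_i=Q_i(v_{i-1})=Q_{i-1}(v_i)$.

**Lemma A.1.** If $i$ is active, then $\mathsf{find}(i)$ is the last active position before $i$ with color $\chi_i$, or $0$ if there is none.

*Proof.* Let $a=v_i$ and $j=\mathsf{find}(i)<i$. For $\max(j,1)\le l<i$, none of $v_l,\dots,v_{i-1}$ equals $a$. Thus $\chi_i=Q_{i-1}(a)=Q_l(a)$. An active $l$ in this range therefore has color $\chi_i$ exactly when $v_{l-1}=a$, that is, when $l=j$. Finally, if $j>0$, then $j$ is active, because $v_{j-1}=a\ne v_j$. ∎

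For $q\le5$, the derived series of $G$ is $G=G_0\supset\dots\supset G_{q-2}=\{\mathrm{id}\}$. Each $G_l$ is normal in $G$, and the quotients are the first $q-2$ of $\mathbb Z_2,\mathbb Z_3,\mathbb Z_2^2$. Define the finite-valued state
$$z_i^l=(v_{i-1},\,v_i,\,P_iG_l),\qquad\text{where }v_{-1}=v_0=\#.$$
We first prove part 1.

**Stage 1.** Select the previous position and compute $z_i^0$. Position $0$ selects itself.

**Stages $2,\dots,q-1$.** Each of these stages computes $z_i^{l+1}$ from the states $z^l$. Fix coset representatives for $G_l$, with $\mathrm{id}$ representing $G_l$ itself, and let $R_i$ represent $P_iG_l$. The state $z_i^l$ determines $\gamma_i$ and $R_i$. It also determines $R_{i-1}$, since $P_{i-1}=P_i\gamma_i^{-1}$ and $G_l$ is normal. It therefore determines
$$\eta_i=R_{i-1}\gamma_iR_i^{-1}\in G_l,\qquad\text{and}\qquad P_i=\eta_1\cdots\eta_i\,R_i.$$
It remains to add up the images of the $\eta_j$ in the abelian group $G_l/G_{l+1}$.

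Encode each image by two bits. In the cyclic cases the image is the sum of the bits, and for $\mathbb Z_2^2$ the bits are its coordinates. Two counting heads return their prefix sums $c$ and $c'$. Each coordinate of the one-hot encoding of $z_i^{l+1}$ has the form
$$f_1(z_i^l,c)+f_2(z_i^l,c')+f_3(z_i^l,c+c').$$
In the cyclic cases only $f_3$ is needed. For $\mathbb Z_2^2$, expand in the characters $1,(-1)^c,(-1)^{c'},(-1)^{c+c'}$. So $O(n)$ hidden units suffice.

**Stage $q$.** The state $z_i^{q-2}$ determines whether $i$ is active, and its color. Use one counting head for each color. Tables then compute $\rho_i$, $\rho_i^2$ and $\mathbf 1[\rho_i>p]$, where
$$\rho_i=\#\{j\le i:\ j\text{ active},\ \chi_j=\chi_i\}$$
for active $i$, and $\rho_i=0$ otherwise.

**Stage $q+1$.** If $n$ is inactive, the answer is $v_n$. If $n$ is active and $\rho_n\le p$, the answer is $\perp$ by Lemma A.1. Otherwise, $\mathsf{find}_p(n)$ is the unique active $j$ with $\chi_j=\chi_n$ and $\rho_j=\rho_n-p$. This $j$ maximizes the bilinear score
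$$2(\rho_n-p)\rho_j-\rho_j^2+\mathbf 1[j\text{ active},\ \chi_j=\chi_n]$$
with a gap of at least $1$, so one head copies $v_j$. The MLP gates each copied coordinate $x\in[0,1]$ as $\mathrm{relu}(x+\mathbf 1[\rho_n>p]-1)$, and adds the answers for the other two cases. This proves part 1.

For part 2, split each of the stages $2,\dots,q$ in two. In stages $2,\dots,q-1$, first store the counts $c,c'\le i$. Then look up their residues modulo $6$, which together with $z_i^l$ determine $z_i^{l+1}$. In stage $q$, let $c^a$ be the count for color $a$, and first store
$$\rho_i=\sum_a\mathrm{relu}\big(c^a-n+n\,\mathbf 1[i\text{ active},\ \chi_i=a]\big).$$
Then look up $\rho_i^2$ and compute $\mathbf 1[\rho_i>p]$. There are now $2q$ stages, each with $O(1)$ hidden units. ∎

### A.3 Proof of Theorem 3.3, (c)⇒(a)

The case $v_{n-1}=v_n$ is immediate, so consider the walk $b_0,\dots,b_{n-2}$. A *window* of a time interval $J$ is a minimal subinterval that contains every letter occurring in $J$. Put $N=q(p+1)$. Call a time $t$ *late* if some interval $[t',t]$ has at least $N$ windows. Lateness is computable by polynomial-size threshold circuits of constant depth.

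**Lemma A.2.** None of the first $p$ slides of the marked tile occurs at a late time. At most $(2N)^q$ times are not late.

*Proof.* By minimality, no window contains another, and the first letter of a window occurs only once in it. So windows that share a time begin with different letters, and each time lies in at most $q$ windows. If $[t',t]$ has $N$ windows, then taking every $q$-th one gives $p+1$ disjoint windows.

Suppose also that the tile slides at step $t$, and let $B$ be the set of letters in $[t',t]$. At time $t$ the tile is on $b_{t-1}\in B$. The steps $t'+1,\dots,t$ move tiles only within $B$, so the tile lies in $B$ throughout $[t',t]$. In each window the blank visits all of $B$, which forces the tile to slide. So it has slid at least $p+1$ times by time $t$.

For the second claim, let $\Lambda_k$ be the largest number of non-late times in an interval with at most $k$ distinct letters. Cut such an interval from the left into shortest pieces that contain all its letters, followed by a possible incomplete piece. Each complete piece contains a window, so all times in the interval after $N$ complete pieces are late. Each piece, without its last time, has at most $k-1$ distinct letters. Hence $\Lambda_k\le N(\Lambda_{k-1}+1)$. Since $\Lambda_0=0$, we get $\Lambda_q\le(2N)^q$. ∎

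By counting, a constant-depth threshold circuit lists in order the pairs $(b_{t-1},b_t)$ with $t$ not late, padding the list to length $(2N)^q=p^{O(1)}$. Run the following rule along the list: if the tile is on $b_t$, move it to $b_{t-1}$ and count a slide. By Lemma A.2, this reproduces the first $p$ slides, or all slides if there are fewer.

The rule is an automaton with $q$ states. Composing its transitions in binary trees and then counting slides computes the answer from the list, with fan-in two and depth $O(\log p)$. By Fact 2.3, each output bit is determined by a product of $p^{O(1)}$ elements of $A_5$. A tree of constant height, made of the circuits from (c), computes that product. Fact 2.2(ii) now gives (a). ∎

### A.4 Random walks of the blank

Put $\theta=1/(q-1)$. In a *random walk*, each letter is uniform among the letters different from the previous one. Under $\mathcal D_n$, the blank follows a random walk, which we extend forever. Below, $C$ and $\lambda<1$ denote positive constants that depend only on $q$.

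For a walk $u=(b_0,\dots,b_L)$, define
$$\pi(u)=(b_{L-1}\ b_L)\cdots(b_0\ b_1).$$
This permutation sends the initial square of each tile, and of the blank, to its final square. Let $c(u,a)$ be the number of slides of the tile that starts on $a$.

Name each tile by its initial square. In a random walk, the tiles $a_1,a_2,\dots$ moved at successive steps are independent and uniform on $\Sigma\setminus\{b_0\}$. In particular, when $n\ge2qp$, the marked tile slides at least $2p$ times in expectation, and a Chernoff bound gives
$$\Pr[\mathsf{hop}_p=\perp]\le e^{-p/4}.\tag{1}$$

**Lemma A.3.** Let $q\ge4$, and consider a random walk from any starting square.

1. After $\ell$ steps, with $\ell$ even, $\pi$ is within total variation distance $C\lambda^\ell$ of uniform on the alternating group $\mathrm{Alt}(\Sigma)$.
2. Mark any tile. Let $x_t$ be its square at time $t$, and let $H_t$ indicate that it slides at step $t$. Let $d_t$ be the total variation distance between the law of $(b_t,x_t)$ given the whole sequence $H$ and the uniform law on distinct pairs. Then $d_t$ is nonincreasing, and $\mathbb E\,d_t\le C\lambda^t$.

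*Proof.* (1) Let $\pi_t$ be the permutation after $t$ steps. Since $\pi_{t-1}$ maps $b_0$ to $b_{t-1}$ and $a_t$ to $b_t$, we have $\pi_t=\pi_{t-1}(b_0\ a_t)$. So pairs of steps give independent, identically distributed increments. Their support consists of $\mathrm{id}$ and all 3-cycles through $b_0$, which generate $\mathrm{Alt}(\Sigma)$. This group walk is irreducible and aperiodic, so it converges geometrically to uniform.

(2) The $H_t$ are independent with mean $\theta$. Given $H$, the pair $(b_t,x_t)$ is a Markov chain. A $1$ swaps the two coordinates, and a $0$ replaces $b$ by a uniform letter outside $\{b,x\}$. Both kernels are symmetric, so they preserve the uniform law, and $d_t$ is nonincreasing.

Since $q\ge4$, the pattern $00$ can move the blank to any square other than $x$. The pattern $00100100$ therefore connects any pair $(b,x)$ to any pair $(b^*,x^*)$. Indeed, for $a\notin\{x,x^*\}$ it allows
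$$(b,x)\to(a,x)\to(x,a)\to(x^*,a)\to(a,x^*)\to(b^*,x^*).$$
Its kernel is strictly positive, so it contracts total variation distance by a constant factor. Disjoint blocks of eight steps show this pattern independently, each with constant probability. ∎

For an infinite random walk $y$ from a fixed square, let $F_{a,r}(y)$ be the square of tile $a$ after its $r$-th slide.

**Lemma A.4** (Short list). Let $q\ge4$. For every $\Sigma$-valued function $A(y)$,
$$\sum_{a}\sum_{r\ge1}\big(\Pr[A(y)=F_{a,r}(y)]-1/q\big)^2\le C.$$

*Proof.* Fix $a$. Let $f_r$ be the one-hot vector of $F_{a,r}$ minus the uniform vector $(1/q,\dots,1/q)$, viewed in $L^2$. For $r\le r'$,
$$\langle f_r,f_{r'}\rangle=\Pr[F_{a,r}=F_{a,r'}]-1/q.$$
Restart the walk at the $r$-th slide. The time until the $r'$-th slide is determined by $H$ and is at least $r'-r$. Lemma A.3(2) then gives $|\langle f_r,f_{r'}\rangle|\le C\lambda^{r'-r}$.

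The Gram matrix of the $f_r$ thus has bounded absolute row sums, and hence bounded operator norm. So $\sum_r\langle h,f_r\rangle^2=O(\|h\|^2)$ for every $h$. Take $h$ to be the one-hot vector of $A$, and sum over $a$. ∎

### A.5 Proof of Theorem 3.3, (b)⇒(c)

Put $\varepsilon=p^{-1/4+\delta}$ and $m=\lfloor p^\delta\rfloor$. Fact 2.2(i) gives a circuit $A$ of depth $O(T)$ with advantage $\varepsilon$. Replace any output outside $\Sigma$ by a fixed letter, which by (1) costs $o(\varepsilon)$.

We build a polynomial-size circuit of depth $O(T)$ that decides whether $g=g_m\cdots g_1$ equals $\mathrm{id}$, for $g_j\in A_5$. This suffices. Sixty such tests determine the product, and a tree of height $O(1/\delta)$ then composes $p$ elements.

Let $A_5$ act on five letters other than $o$. Set
$$k=\lceil q\ln p\rceil,\qquad M=\lfloor p/(2k)\rfloor,\qquad W=km\ell.$$
Here $\ell=O(\log p)$ is even, and large enough that the distance in Lemma A.3(1) is at most $1/(kmp)$. For large $p$, every even permutation has positive probability after $\ell$ steps, and $kM+W<p$.

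**Step 1: Hiding the product.** Choose distinct initial squares for the blank and the marked tile uniformly at random. For $i=1,\dots,k$, let $\beta_i$ be the current square of the blank, and do the following.

- Draw $\sigma_{i,0}$ uniformly from the even permutations that send $o$ to $\beta_i$. Draw $\sigma_{i,1},\dots,\sigma_{i,m}$ independently and uniformly from $\mathrm{Alt}(\Sigma)$.
- For $j=1,\dots,m$, append a random walk of $\ell$ steps from $\sigma_{i,j-1}(o)$, conditioned to have the permutation
$$h_{i,j}=\sigma_{i,j}\,g_j\,\sigma_{i,j-1}^{-1}.$$
Since $g_j$ fixes $o$, this block ends at $\sigma_{i,j}(o)$. Let $z_i$ be the concatenation of these $m$ blocks.
- Append an unconditioned random walk $u_i$ of $M$ steps.

Let $w$ consist of the initial squares and the walk $z_1u_1\cdots z_ku_k$. Each block can be sampled in advance for all sixty values of $g_j$. The coins are then independent of the input, and once they are fixed, each letter of $w$ depends on at most one $g_j$.

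For fixed $\sigma_{i,0}$, the map $(\sigma_{i,j})_{j\ge1}\mapsto(h_{i,j})_{j\ge1}$ is a bijection. So the $h_{i,j}$ are independent and uniform, and are independent of $\sigma_{i,0}$ and of the earlier rounds. This has two consequences.

- The law of $w$ is within total variation distance $1/p$ of that of an unconditioned random walk.
- Given $w$, the $\sigma_{i,0}$ are independent, and uniform subject to $\sigma_{i,0}(o)=\beta_i$.

**Step 2: Guessing the count.** We have $\pi(z_i)=\sigma_{i,m}\,g\,\sigma_{i,0}^{-1}$. Define the guess
$$\hat\pi_i=\sigma_{i,m}\sigma_{i,0}^{-1}=\pi(z_i)\,\kappa_i,\qquad\text{where }\kappa_i=\sigma_{i,0}\,g^{-1}\sigma_{i,0}^{-1}.$$
Let $\hat x_1$ be the initial square of the marked tile, and put
$$\hat a_i=\hat\pi_i(\hat x_i),\qquad\hat x_{i+1}=\pi(u_i)(\hat a_i),\qquad\hat c=\sum_{i=1}^kc(u_i,\hat a_i).$$
Since $\kappa_i$ fixes $\beta_i$, the guessed square is never the blank. The number $\hat c$ depends only on the coins.

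If $g=\mathrm{id}$, the guess follows the marked tile and misses only its slides inside the $z_i$. The true number of slides in $w$ then lies in $[\hat c,\hat c+W]$.

**Lemma A.5.** If $g\ne\mathrm{id}$, then $\mathbb E_w\sum_c\Pr[\hat c=c\mid w]^2=O(M^{-1/2})$.

*Proof.* Draw two copies of the $\sigma_{i,0}$, independently given $w$, and mark the second with primes. We must bound $\Pr[\hat c=\hat c']$. Put $E_0=0$, and
$$E_i=\mathbf 1[\hat a_i\ne\hat a_i'],\qquad\Delta_i=c(u_i,\hat a_i)-c(u_i,\hat a_i').$$
We reveal the rounds in order.

Let $f\le1-\theta$ be the fraction of $\Sigma\setminus\{o\}$ fixed by $g$. Given the earlier rounds, for any $x\ne\beta_i$, the letter $\kappa_i(x)$ equals $x$ with probability $f$. It equals each letter outside $\{x,\beta_i\}$ with probability $(1-f)/(q-2)\le1-\theta$. This is because the law of $\kappa_i$ is invariant under conjugation by the even permutations that fix $x$ and $\beta_i$, and these are transitive on the remaining letters.

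Now $E_i=0$ exactly when $\kappa_i(\hat x_i)=\kappa_i'(\hat x_i')$. Also, $\hat x_i=\hat x_i'$ exactly when $E_{i-1}=0$. So, given the earlier rounds, the law of $E_i$ depends only on $E_{i-1}$. Write it as $\Pi(E_{i-1},\cdot)$, and note that $\Pi(\cdot,0)\le1-\theta$.

Given everything before $u_i$, the law of $\Delta_i$ depends only on $E_i$. Write it as $\nu_{E_i}$. Here $\nu_0$ is the point mass at $0$. Each step moves a uniform tile, so $\nu_1$ is the law of a sum of $M$ independent variables, equal to $1$, $-1$ and $0$ with probabilities $\theta$, $\theta$ and $1-2\theta$. The largest atom of this lazy random walk is $O(M^{-1/2})$.

The joint law of the $E_i$ and $\Delta_i$ is therefore $\prod_i\Pi(E_{i-1},E_i)\,\nu_{E_i}(\Delta_i)$. In particular, the $\Delta_i$ are independent given all the $E_i$. Hence
$$\Pr\Big[\sum_i\Delta_i=0\Big]\le\Pr[\text{all }E_i=0]+O(M^{-1/2})\le(1-\theta)^k+O(M^{-1/2}).$$
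Finally, $(1-\theta)^k\le1/p$. ∎

**Step 3: Comparing the guess with the model.** Continue $w$ by an infinite random walk $y$. Let $A(wy)$ be the output of $A$ on the corresponding string of length $n$. Define
$$\phi_w(a,r)=\Pr_y[A(wy)=F_{a,r}(y)]-1/q,$$
and, for $0\le c\le kM$,
$$\Psi_w(c)=\max\Big(0,\ \max_{a}\ \max_{c\le c^*\le c+W}\phi_w(a,p-c^*)\Big).$$
Each pair $(a,c^*)$ appears for at most $W+1$ values of $c$. Lemma A.4 thus gives $\sum_c\Psi_w(c)^2\le C(W+1)$.

Suppose $g=\mathrm{id}$. Let $a^*$ and $c^*$ be the true square and slide count of the marked tile at the end of $w$. The correct answer is $F_{a^*,p-c^*}(y)$ unless it is $\perp$. By Step 1 and (1),
$$\mathbb E\,\Psi_w(\hat c)\ge\mathbb E\,\phi_w(a^*,p-c^*)\ge\varepsilon-o(\varepsilon).\tag{2}$$

Suppose $g\ne\mathrm{id}$. By Cauchy–Schwarz and Lemma A.5,
$$\mathbb E\,\Psi_w(\hat c)=\mathbb E_w\sum_c\Psi_w(c)\Pr[\hat c=c\mid w]=O\big(W^{1/2}M^{-1/4}\big)=o(\varepsilon),\tag{3}$$
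since $W^{1/2}M^{-1/4}=O\big(p^{-1/4+\delta/2}\log^{5/4}p\big)$.

**Step 4: The circuit.** Draw $p^2$ independent continuations $y$, and let $\hat\phi$ be the resulting empirical estimate of $\phi_w$. Draw $\xi$ uniformly from $[0,1]$. The basic test accepts if $\hat\phi(a,p-c^*)>\xi$ for some $a$ and some $c^*\in[\hat c,\hat c+W]$.

By Hoeffding's inequality, all these estimates are accurate to within $p^{-1/2}$, except with probability at most $2qp\,e^{-2p}$. So the test accepts with probability $\mathbb E\,\Psi_w(\hat c)+o(\varepsilon)$.

Run $p^2$ independent copies of the whole construction, and accept if at least an $\varepsilon/2$ fraction of them accept. By (2), (3) and Hoeffding's inequality, the error probability on each input is
$$e^{-\Omega(p^2\varepsilon^2)}<60^{-m}.$$
So some choice of the coins is correct on all $60^m$ inputs.

Fix these coins. All values of $\hat c$, $\xi$ and $F_{a,r}(y)$ become constants. Each letter given to a copy of $A$ depends on at most one $g_j$. Each comparison $\hat\phi>\xi$ is a threshold gate on the one-hot outputs of copies of $A$. The resulting circuit has polynomial size and depth $O(T)$. ∎

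### A.6 Proof of Theorem 3.5

Put $b_{-1}=v_n$, so that $b_{-1},b_0,b_1,\dots$ is a stationary random walk. The marked tile is the one that slides at step $0$. Let $\tau$ be the time of its $p$-th later slide, and let $Y=b_{\tau-1}$. By (1), it suffices to predict $Y$.

The time $\tau$ is a sum of $p$ independent geometric variables, and has mean $(q-1)p$ and variance $O(p)$. For a constant $K$ chosen below, define
$$I=\{t:|t-(q-1)p|\le K\sqrt p\},\qquad N_a=\sum_{t\in I}\big(\mathbf 1[b_t=a]-1/q\big).$$
For large $p$ we have $I\subseteq[1,n-2]$. For any letter $a$, the variables $\zeta_t=\mathbf 1[b_t=a]-1/q$ satisfy
$$\mathbb E[\zeta_t\mid b_{-1},\dots,b_{t-1}]=-\theta\,\zeta_{t-1}.\tag{4}$$
Hence, for $j\in\mathbb Z$,
$$\alpha_j:=\Pr[b_{|j|}=b_0]-\tfrac1q=\big(1-\tfrac1q\big)(-\theta)^{|j|},\qquad\alpha:=\sum_{j\in\mathbb Z}\alpha_j=\frac{(q-1)(q-2)}{q^2}>0.$$

**Lemma A.6.** For a large enough constant $K$ and all large $p$, we have $\mathbb E\,N_Y\ge\alpha/2$.

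*Proof.* Let $B_j$ be the event that $\tau-1+j\in I$. Then $\mathbb E\,N_Y=\sum_je_j$, where
$$e_j=\mathbb E\Big[\mathbf 1_{B_j}\big(\mathbf 1[b_{\tau-1+j}=b_{\tau-1}]-1/q\big)\Big].$$
For $j\ge0$, we have $e_j=\alpha_j\Pr[B_j]$. This is immediate for $j\le1$, and follows for larger $j$ from (4) and the strong Markov property at $\tau$.

For $j<0$, we reverse time. A word is a possible value of $(b_{-1},\dots,b_\tau)$ exactly when its first and last steps move the same tile, and that tile moves $p+1$ times in all. Running a walk backwards undoes its slides, so this condition is invariant under reversal. The probability of such a word depends only on its length. The stopped word therefore has the same law as its reversal, which gives
$$e_j=\mathbb E\Big[\mathbf 1_{B_j}\big(\mathbf 1[b_{|j|}=b_0]-1/q\big)\Big].$$
The event $B_j$ is determined by $H$. Conditioning on $H$, $b_{-1}$ and $b_0$, Lemma A.3(2) gives $|e_j-\alpha_j|\le C\lambda^{|j|}$.

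Taking $\lambda\ge\theta$, we conclude that for every $j$,
$$|e_j-\alpha_j|\le\min\big(C\lambda^{|j|},\ 1-\Pr[B_j]\big).$$
Choose a constant $j_0$ such that the terms with $|j|>j_0$ sum to at most $\alpha/4$. By Chebyshev's inequality, the remaining terms sum to $O(j_0/K^2)$, which is at most $\alpha/4$ for large $K$. ∎

Fix distinct letters $a$ and $a'$, and let $Z=\mathbf 1[Y=a]-\mathbf 1[Y=a']$. Symmetry among the letters and $\mathbb E\,N_a=0$ give
$$\mathbb E\,Z=0,\qquad\mathbb E[ZN_a]=\frac{\mathbb E\,N_Y}{q-1}=\Omega(1).$$
Consider the rule that outputs $a$ if $N_a>\xi$, and $a'$ otherwise. It predicts $Y$ with probability $1/q+\mathbb E\big[Z\,\mathbf 1[N_a>\xi]\big]$.

By (4), the variables $\zeta_t+\theta\zeta_{t-1}$ are bounded martingale differences. Their sum over $I$ is $(1+\theta)N_a+O(1)$. Azuma's inequality thus gives $\Pr[|N_a|>R]\le1/p$ for some $R=O(p^{1/4}\sqrt{\log p})$. Let $\bar N_a$ be $N_a$ clipped to $[-R,R]$. Then
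$$\int_{-R}^{R}\mathbb E\big[Z\,\mathbf 1[N_a>\xi]\big]\,d\xi=\mathbb E[Z\bar N_a]\ge\mathbb E[ZN_a]-|I|/p=\Omega(1).$$
So some threshold $\xi$ has advantage $\Omega(1/R)$.

One head computes the frequency of $a$ by attending uniformly to the positions $n-1-t$ with $t\in I$, which the position embedding marks. The readout compares this frequency with the threshold. We place the threshold halfway between consecutive multiples of $1/|I|$, so $O(\log n)$ bits suffice. ∎
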